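\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{\roman{enumi})}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\hP}{\hat P}
\newcommand{\e}{\varepsilon}
\newcommand{\eins}{\boldsymbol 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Limits to learning from dependent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
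\maketitle

\begin{abstract}
Support vector machines (SVMs) can learn from any process that satisfies a law of large numbers, provided that their regularization sequence is tailored to the process. We determine how much prior knowledge is really needed. Consider an arbitrary family of hidden processes, observed through an unknown noisy map. We show that some method which ignores the order of the sample is consistent for the whole family if and only if its members satisfy a common law of large numbers for partitions of growing size. In this case an SVM with a deterministic regularization sequence is already consistent. For Markov chains and for pairwise mixing processes we obtain exact criteria that apply to all learning methods. In particular, no method can dispense with the known mixing rate assumed by Steinwart, Hush, and Scovel.
\end{abstract}

\section{Introduction}

Support vector machines (SVMs) are routinely trained on data that are neither independent nor identically distributed. Steinwart, Hush, and Scovel \cite{SHS} gave two justifications for this practice. First, for every process satisfying a law of large numbers, some regularization sequence makes the SVM consistent. Second, this sequence can be fixed in advance if the $\alpha$-mixing coefficients between pairs of observations decay at a known rate. On the other hand, Nobel \cite{Nobel} proved that no method is consistent for all stationary ergodic processes. The informal conclusion drawn in \cite[Section 2.4]{SHS} is that consistency for a class of processes calls for a quantitative law of large numbers. Nobel's theorem, however, concerns one very large class. It does not say which smaller classes can be learned, whether the mixing rate has to be known, or whether a data-dependent choice of the parameter can succeed where every deterministic choice fails.

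The goal of this work is to answer these questions. As in \cite{SHS} we think of the observations as an image $(g(Z_i))$ of a hidden process $(Z_i)$. The learner knows a family to which the hidden process belongs, but it does not know $g$. Our main lower bound attaches to every method that is consistent for i.i.d.~data a sequence $K_n\to\infty$. If the method ignores the order of the sample, and if the hidden process has no ties, then the method can be consistent for all images only if the empirical measure converges on all partitions with $K_n$ cells. Conversely, this condition makes an SVM with a deterministic regularization sequence consistent. We thus obtain an exact description of the families that such methods can learn, and the SVMs of \cite{SHS} learn all of them. An example shows that methods which use the order of the sample can sometimes do more.

For two of the classes discussed in \cite{SHS} we remove the restriction on the method. The noisy images of a stationary Markov chain can be learned if and only if the chain has no almost invariant sets, and one SVM serves all such chains. A set of pairwise mixing rates can be learned if and only if it has a common majorant that tends to zero. In particular, Nobel's theorem remains true for processes that are mixing with respect to every pairwise coefficient considered in \cite{SHS}.

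Let us describe the closest earlier work. The strategy of waiting until a method has learned a pattern and then making the pattern disappear is due to Adams and Nobel \cite{AN98,Nobel}, and all our lower bounds use it. A preprint of Adams \cite{Adams}, which we have not been able to consult, treats smaller families of ergodic processes, and our consequences for dynamical systems may overlap with it. Hanneke \cite{Hanneke} characterizes the input processes under which all target functions can be learned, and shows that no inductive rule works for all of them. In his setting the inputs are observed directly, whereas here the map producing them is unknown as well. Massiani, Trimpe, and Solowjow \cite{MTS} weaken the law of large numbers of \cite{SHS}, again with a process-dependent regularization sequence. Explicit sequences under quantitative assumptions can be found in e.g.~\cite{SA,HFSS}. Uniform laws of large numbers without rates are known for fixed function classes, see \cite{ND,AN10}. We are not aware of an earlier necessary and sufficient condition of the kind given here.

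The paper has the following structure. Section \ref{general} introduces the law of large numbers for partitions, presents the characterization, and applies it to examples. Section \ref{mixing} deals with mixing processes. The proofs are collected in Section \ref{proofs}. Statements of \cite{SHS} are numbered as in its arXiv version.

\section{Consistency for Families of Hidden Processes}\label{general}

In this section we determine the families of hidden processes from which one can learn. The relevant condition is introduced in Subsection \ref{lln}, the main results are stated in Subsection \ref{main}, and Subsection \ref{examples} contains examples.

\subsection{A Law of Large Numbers for Partitions}\label{lln}

Throughout, $\cZ=(Z_i)_{i\ge1}$ is a process on a probability space $(\Omega,\mathcal A,\mu)$ with values in a Polish space $Z$, and $\hP_n:=\frac1n\sum_{i=1}^n\delta_{Z_i}$ is its empirical measure. Following \cite{SHS}, we say that $\cZ$ satisfies the \emph{weak law of large numbers for events (WLLNE)} if for every measurable $B\subset Z$ the sequence $\hP_n(B)$ converges in probability to a constant $P(B)$. Then $P$ is a probability measure, called the \emph{asymptotic mean}, and $\E_{\hP_n}h\to\E_Ph$ in probability for all bounded measurable $h$, see \cite[Theorem 2.4 and Lemma 2.5]{SHS}. For distributions $Q,Q'$ and a finite measurable partition $\cC$ we write
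$$
\|Q-Q'\|:=\sup_B|Q(B)-Q'(B)|\,,\qquad \|Q-Q'\|_\cC:=\frac12\sum_{C\in\cC}|Q(C)-Q'(C)|\,.
$$

\begin{definition}
For a process $\cZ$ satisfying the WLLNE we put
$$
\Delta_n(\cZ,K):=\sup_\cC\ \E\,\|\hP_n-P\|_\cC\,,
$$
where $\cC$ runs over the measurable partitions of $Z$ with at most $K$ cells. A \emph{resolution} is a non-decreasing, unbounded sequence $(K_n)$ of positive integers. We say that $\cZ$ satisfies the \emph{weak law of large numbers for partitions (WLLNP)} at the resolution $(K_n)$ if $\Delta_n(\cZ,K_n)\to0$.
\end{definition}

Note that the supremum is taken outside the expectation. For $K\ge2$ we have
\begin{equation}\label{two}
\sup_B\E\,|\hP_n(B)-P(B)|\ =\ \Delta_n(\cZ,2)\ \le\ \Delta_n(\cZ,K)\ \le\ K\Delta_n(\cZ,2)\,.
\end{equation}

We need three ways of deriving new processes from $\cZ$. An \emph{image} is a process $g\circ\cZ:=(g(Z_i))$ with measurable $g$. A \emph{noisy image} is an image of $((Z_i,U_i))$, where the $U_i$ are i.i.d., uniform on $[0,1]$, and independent of $\cZ$. Finally, let $0=n_0<n_1<\dots$ be integers, and let $\sigma$ be a random permutation of $\N$, independent of $\cZ$, that permutes the blocks $\{n_{k-1}+1,\dots,n_k\}$ internally, independently and uniformly. Then $\cZ^\sigma:=(Z_{\sigma(i)})$ is called a \emph{block shuffle} of $\cZ$. Blocks of length one give $\cZ$ itself. The following lemma shows that these operations preserve both laws of large numbers.

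\begin{lemma}\label{closure}
Let $\cZ$ satisfy the WLLNE. Then so do $g\circ\cZ$, $((Z_i,U_i))$, and $\cZ^\sigma$, with asymptotic means $Pg^{-1}$, $P\otimes\Leb$, and $P$. If $\cZ$ satisfies the WLLNP at $(K_n)$, then so does $g\circ \cZ$. In this case $((Z_i,U_i))$, $\cZ^\sigma$, and all i.i.d.~processes satisfy the WLLNP at the resolution $K_n':=\min\{K_{\lceil\sqrt n\rceil},\lceil\sqrt n\rceil\}$.
\end{lemma}

We call $\cZ$ \emph{tie-free} if $\mu(Z_i=Z_j)=0$ for all $i\ne j$. The asymptotic mean of a tie-free process has no atoms, since $\hP_n(\{z\})\le1/n$ almost surely.

\subsection{Consistency of SVMs and of Other Learning Methods}\label{main}

A \emph{learning method} $\cL$ assigns to every training set $T\in(X\times Y)^n$, $n\geq 1$, a function $f_T:X\to\R$ such that $(T,x)\mapsto f_T(x)$ is measurable. It is \emph{symmetric} if $f_T$ does not depend on the order of the points in $T$. For a loss $L$ and a distribution $Q$ on $X\times Y$ we write $\cR_{L,Q}(f):=\E_QL(y,f(x))$, and $\cR^*_{L,Q}$ for the infimum over all measurable $f$. Let $T_n$ consist of the first $n$ terms of an $X\times Y$-valued process that satisfies the WLLNE with asymptotic mean $Q$. Then $\cL$ is \emph{$L$-consistent} for this process if $\cR_{L,Q}(f_{T_n})\to\cR^*_{L,Q}$ in probability.

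Given a reproducing kernel Hilbert space (RKHS) $H$, a convex loss $L$, and a positive null-sequence $(\lambda_n)$, the \emph{$(\lambda_n)$-SVM} returns the minimizer of
$$
\lambda_n\|f\|_H^2+\frac1n\sum_{i=1}^nL(y_i,f(x_i))\,,\qquad f\in H.
$$
The \emph{clipped} SVM returns $[f]:=\max\{-1,\min\{f,1\}\}$ instead. We call $H$ \emph{rich} if $\inf_{f\in H}\cR_{L,Q}(f)=\cR^*_{L,Q}$ for all $Q$. For the two losses below the Gaussian RKHSs are rich, see \cite[Section 2.4]{SHS}. Let us begin with the simple positive result.

\begin{proposition}\label{sufficient}
Let $X\subset\R^d$ be closed, and let $L$ be the hinge loss with $Y=\{-1,1\}$ or the least squares loss with $Y=[-1,1]$. Let $H$ be a rich RKHS with a bounded continuous kernel. Then for every resolution $(K_n)$ there is a null-sequence $(\lambda_n)$ such that the clipped $(\lambda_n)$-SVM is $L$-consistent for all $X\times Y$-valued processes satisfying the WLLNP at $(K_n)$. For a Gaussian kernel every null-sequence with $K_n\lambda_n^{d/2}\to\infty$ has this property.
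\end{proposition}

Our lower bounds already hold for binary classification on the unit interval. \emph{Unless stated otherwise, observed processes therefore take values in $[0,1]\times\{-1,1\}$, and consistency refers to the classification risk} $\cR_Q(f):=Q(\sign f(x)\ne y)$, where $\sign0:=1$. By ``the SVM'' we then mean the one with the hinge loss and a fixed Gaussian kernel. Clipping preserves signs, and consistency for either of the two losses above implies classification consistency, see \cite[Chapters 2 and 3]{SC}. Hence Proposition \ref{sufficient} applies to the SVM, and our lower bounds also exclude consistency for these losses. A method is \emph{universally consistent} if it is consistent for all i.i.d.~processes.

We can now state the main lower bound. Its essential feature is that the resolution depends on the method alone.

\begin{theorem}\label{necessary}
For every universally consistent learning method $\cL$ there is a resolution $(K_n)$ with the following property. Let $\cZ$ be a tie-free process that satisfies the WLLNE and
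$$
\limsup_{n\to\infty}\Delta_n(\cZ,K_n)>\delta>0\,.
$$
Then there are a measurable $g:Z\to[0,1]\times\{-1,1\}$ and a block shuffle $\cZ^\sigma$ such that $\cL$, trained on $g\circ\cZ^\sigma$, satisfies
$$
\limsup_{n\to\infty}\ \E\,\cR_{Pg^{-1}}(f_{T_n})\ \ge\ \cR^*_{Pg^{-1}}+\delta^2/13\,.
$$
If $\cL$ is symmetric, then the same holds when it is trained on $g\circ\cZ$.
\end{theorem}

Combining the two results we obtain the announced characterization.

\begin{theorem}\label{char}
Let $\mathfrak Z$ be an arbitrary family of tie-free processes satisfying the WLLNE. Then the following are equivalent:
\begin{enumerate}
\item Some symmetric, universally consistent method is consistent for all images of all members of $\mathfrak Z$.
\item Some universally consistent method, symmetric or not, is consistent for all images of all block shuffles of members of $\mathfrak Z$.
\item There is one resolution at which all members of $\mathfrak Z$ satisfy the WLLNP.
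\item There is a deterministic null-sequence $(\lambda_n)$ such that the $(\lambda_n)$-SVM has the properties in i) and ii).
\end{enumerate}
\end{theorem}

If the observations may be noisy, then the side conditions on ties and on i.i.d.~processes disappear. Moreover, for countable families the criterion takes a simpler form.

\begin{corollary}\label{noisy}
Let $\mathfrak Z$ be an arbitrary family of processes satisfying the WLLNE. Some symmetric method is consistent for all noisy images of its members if and only if iii) holds, and then some $(\lambda_n)$-SVM is such a method. If $\mathfrak Z$ is countable, then iii) holds if and only if every member satisfies
\begin{equation}\label{uniform}
\lim_{n\to\infty}\ \sup_B\ \E\,|\hP_n(B)-P(B)|=0\,.
\end{equation}
\end{corollary}

Let us compare this with \cite[Theorem 2.20]{SHS}, which provides a regularization sequence for each image of a process satisfying the WLLNE. For classification and a tie-free hidden process, a sequence that also works for i.i.d.~data can be chosen independently of the image exactly when (\ref{uniform}) holds. If (\ref{uniform}) fails, then even complete knowledge of the law of the hidden process is of no use to a symmetric, universally consistent method. More generally, choosing the parameter or the kernel by a symmetric rule such as leave-one-out cross validation does not enlarge the collection of families that can be learned. Note that our results concern convergence in probability. We do not characterize strong consistency, or the convergence of the unclipped hinge risk.

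\subsection{Examples}\label{examples}

In this subsection we revisit the classes of processes listed in \cite[Section 2.2]{SHS}. We then show that symmetry cannot be omitted from statement i) of Theorem \ref{char}.

\subsubsection{Independent processes}

Let $P_n:=\E\hP_n$. For every process satisfying the WLLNE, Jensen's inequality gives $\|P_n-P\|\le\Delta_n(\cZ,2)$. Thus the convergence of $P_n$ in total variation, which is assumed with a rate in \cite[Theorem 3.3]{SHS}, is necessary for iii). For independent processes it is also sufficient, and no rate is needed, since inequality (\ref{sampling}) below gives
$$
\Delta_n(\cZ,K)\le\|P_n-P\|+\tfrac12\sqrt{K/n}\,.
$$
For instance, let the $Z_i$ be independent with density $1+\sin(2\pi kz)$ on $[0,1]$ for $k!\le i<(k+1)!$. By the Riemann--Lebesgue lemma and \cite[Proposition 2.8]{SHS}, this process satisfies even the strong law of large numbers for events, with $P=\Leb$. However, $\limsup\|P_n-P\|=1/\pi$, and so no symmetric, universally consistent method is consistent for all its images.

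\subsubsection{Markov chains and dynamical systems}

For a stationary process we write $\partial B:=\mu(\eins_B(Z_1)\ne\eins_B(Z_2))$. We say that the process has \emph{almost invariant sets} if there are measurable $B_j\subset Z$ with
$$
\partial B_j\to0\qquad\mbox{and}\qquad\inf_jP(B_j)\bigl(1-P(B_j)\bigr)>0\,.
$$
For Markov chains this is the only obstacle to learning, whatever method is used.

\begin{theorem}\label{markov}
Let $\cZ$ be a stationary homogeneous Markov chain satisfying the WLLNE. Then the following are equivalent:
\begin{enumerate}
\item Some learning method, symmetric or not, is consistent for all noisy images of $\cZ$.
\item $\cZ$ has no almost invariant sets.
\item $\cZ$ satisfies the WLLNP at every resolution with $K_n/n\to0$.
\end{enumerate}
Moreover, there is one null-sequence $(\lambda_n)$ such that the $(\lambda_n)$-SVM is consistent for all noisy images of all chains with these properties.
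\end{theorem}

An invertible ergodic dynamical system with an atomless invariant probability measure is a tie-free Markov chain, and by Rokhlin's lemma it has almost invariant sets. Hence no method learns from all noisy observations of such a system, even if the system is known.

\subsubsection{A process for which the order matters}

Let $\vartheta$ be irrational. Let $S_0,U_1,U_2,\dots$ be uniform on $[0,1)$ and $\tau$ be uniform on $\{0,1,2\}$, all independent. We define $Z_i:=S_0+i\vartheta\bmod1$ if $i\equiv\tau\bmod3$, and $Z_i:=U_i$ otherwise. This process is stationary, ergodic, and tie-free. Consider $B:=\{z:\sin(2\pi qz)>0\}$, where $q\in\N$ is such that $q\vartheta$ is very close to an integer. With probability close to one, the points $S_0+i\vartheta \bmod 1$, $i\le n$, lie all in $B$ or all outside $B$. Conditioning on $S_0$ and $\tau$ thus shows $\Delta_n(\cZ,2)\ge\lfloor n/3\rfloor/(2n)$, so that the statements of Theorem \ref{char} fail for $\{\cZ\}$.

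Now train a universally consistent SVM on each residue class modulo $3$ and take the majority vote. Given $\tau$, two of the three subsamples are i.i.d. Wherever the vote differs from the Bayes rule, one of the two corresponding classifiers does. The excess risk of the vote is therefore at most the sum of their excess risks, and the vote is consistent for all images of $\cZ$.

\section{Consistency for Mixing Processes with Unknown Rate}\label{mixing}

In this section we show that the prior knowledge of a mixing rate in \cite[Section 3]{SHS} is necessary for all learning methods. We first fix the notation and then state the results.

\subsection{Mixing Coefficients and Rates}

The coefficients used in \cite{SHS} compare two single observations. We only need
\begin{eqnarray*}
\alpha(i,j)&:=&\sup_{A,B}\bigl|\mu(Z_i\in A,Z_j\in B)-\mu(Z_i\in A)\mu(Z_j\in B)\bigr|\,,\\
\varphi(i,j)&:=&\sup_{A,B:\,\mu(Z_i\in A)>0}\bigl|\mu(Z_j\in B\mid Z_i\in A)-\mu(Z_j\in B)\bigr|\,,
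\end{eqnarray*}
and $\varphi^*(i,j):=\max\{\varphi(i,j),\varphi(j,i)\}$. Up to constant factors, all bi-mixing coefficients of \cite[Section 3.1]{SHS} lie between $\alpha$ and $\varphi^*$.

A \emph{rate} is a positive, non-increasing null-sequence $(a_n)$ for which $(na_n)$ is non-decreasing, for example $a_n=n^{-\gamma}$ with $\gamma\in(0,1]$. For $\xi\in\{\alpha,\varphi^*\}$ we say that $\cZ$ is \emph{$\xi$-bi-mixing with rate $(a_n)$} if
$$
\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^{i-1}\xi(i,j)=O(a_n)\,.
$$
For $\xi=\alpha$ and a polynomial rate this is the mixing assumption of \cite[Theorem 3.3]{SHS}.

\subsection{Necessity of a Known Rate}\label{mixing-results}

A process is \emph{finitely dependent} if there is an $m$ such that $(Z_j)_{j\le i}$ and $(Z_j)_{j\ge i+m}$ are independent for all $i$. The next theorem shows that every method which copes with these processes has a critical rate. Beyond this rate it may return the worst possible classifier for a very simple distribution.

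\begin{theorem}\label{critical}
Let $\delta\in(0,1/2)$, and let $Q$ be the distribution under which $x$ is uniform on $[0,1]$, $y$ is independent of $x$, and $Q(y=-1)=\delta$. Let $\cL$ be consistent for all stationary, finitely dependent processes. Then there is a positive null-sequence $(b_n)$ with the following property. For every rate such that $a_n\ge b_n$ for infinitely many $n$, there is a stationary process with marginal $Q$ which is a factor of an i.i.d.~sequence and satisfies
$$
\varphi^*(i,i+n)\le a_n\qquad\mbox{and}\qquad\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^{i-1}\varphi^*(i,j)\le a_n
$$
for all $i,n\ge1$, but for which
$$
\limsup_{n\to\infty}\E\,\cR_Q(f_{T_n})=1-\delta\,,\qquad\mbox{whereas}\qquad\cR_Q^*=\delta\,.
$$
\end{theorem}

Factors of i.i.d.~sequences are ergodic, and so we obtain a second exact criterion.

\begin{theorem}\label{rates}
For a non-empty set $\mathfrak A$ of rates the following are equivalent:
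\begin{enumerate}
\item Some learning method is consistent for all stationary ergodic processes that are $\varphi^*$-bi-mixing with a rate in $\mathfrak A$.
\item There is a positive null-sequence $(b_n)$ such that $a_n=O(b_n)$ for every $(a_n)\in\mathfrak A$.
\item Some $(\lambda_n)$-SVM is consistent for all stationary processes that are $\alpha$-bi-mixing with a rate in $\mathfrak A$.
\end{enumerate}
\end{theorem}

The polynomial rates have the common majorant $1/\log(n+1)$, and this is how \cite{SHS} obtains one SVM for all algebraically mixing processes. Theorem \ref{rates} shows that this device covers every set of rates that can be handled at all. The set of all rates violates ii), since for any positive null-sequence $(b_n)$ the Ces\`aro means of $\sup_{m\ge n}\sqrt{b_m}$ form a rate that is not $O(b_n)$.

It is instructive to compare this with stationary $\bar\beta$-mixing processes, whose coefficients compare the entire past with the future. By Berbee's coupling \cite{Berbee}, each residue class modulo $m$ can be replaced by an i.i.d.~sequence such that each term changes with probability at most $\bar\beta(m)$. Together with (\ref{sampling}) this gives $\Delta_n(\cZ,K)\le\bar\beta(m)+\frac12\sqrt{Km/n}$. In line with \cite{ND}, one SVM is therefore consistent for all these processes. The need for a known rate is the price of passing to the pairwise coefficients of \cite{SHS}.

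\section{Proofs}\label{proofs}

We repeatedly use the following consequence of the Cauchy--Schwarz inequality. If $\nu$ is a random distribution on a set with $D$ elements, then
\begin{equation}\label{sampling}
\E\,\|\nu-\E\nu\|\le\tfrac12\sqrt{Dv}\,,\qquad v:=\sum_a\Var\nu(a)\,.
\end{equation}
If $\nu=\sum_jc_j\delta_{\xi_j}$ with fixed weights $c_j$ and independent $\xi_j$, then $v\le\sum_jc_j^2$.

\subsection{Proofs from Subsection \ref{lln}}

\begin{proof}[Proof of Lemma \ref{closure}]
For images we pull partitions back by $g$, and for i.i.d.~processes we use (\ref{sampling}).

Let $\cC$ be a partition of $Z\times[0,1]$ with $K$ cells, and let $\cC_u$ be the partition of $Z$ formed by their sections at $u$. Given $\cZ$, the pairs $(Z_i,U_i)$ are independent and their empirical measure has mean $\hP_n\otimes\Leb$. Its expected $\|\cdot\|_\cC$-distance from $P\otimes\Leb$ is thus at most
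$$
\tfrac12\sqrt{K/n}+\int_0^1\E\,\|\hP_n-P\|_{\cC_u}\,du\,.
$$
This gives the WLLNE by dominated convergence, and also the WLLNP at $(K'_n)$.

Finally, let $\hP_n^\sigma$ be the empirical measure of a block shuffle. Let $l:=n_{k-1}<n\le n_k=:m$ and $t:=(n-l)/(m-l)$. Given $\cZ$, the variable $n\hP_n^\sigma(B)$ is a non-negative constant plus a hypergeometric variable. Its mean is $(1-t)l\hP_l(B)+tm\hP_m(B)$, and its variance does not exceed its mean. We have $(1-t)l+tm=n$, and the weight $(1-t)l/n$ is at most $n^{-1/2}$ if $l<\sqrt n$. For a partition $\cC$ with $K$ cells, (\ref{sampling}) therefore yields
$$
\E\,\|\hP_n^\sigma-P\|_\cC\le\tfrac12\sqrt{K/n}+n^{-1/2}+\sup_{j\ge\sqrt n}\E\,\|\hP_j-P\|_\cC\,.
$$
Both assertions follow, since $K_n'\le K_j$ for $j\ge\sqrt n$.
\end{proof}

\subsection{Proofs from Subsection \ref{main}}

\begin{proof}[Proof of Proposition \ref{sufficient}]
Since $L(y,0)\le1$, the SVM solution satisfies $\|f\|_H\le\lambda^{-1/2}$. Let $\mathcal G_\lambda$ be the set of functions $(x,y)\mapsto L(y,[f](x))$ with $\|f\|_H\le\lambda^{-1/2}$. They take values in $[0,4]$, and they are equicontinuous because the feature map is continuous. Hence the compact set $C_j:=\{(x,y)\in X\times Y:|x|\le j\}$ can be split into finitely many measurable sets on which all functions in $\mathcal G_\lambda$ oscillate by at most $1/j$. Let $m(j,\lambda)$ be the smallest possible number of sets. We choose $\lambda_n\to0$ such that, for each fixed $j$, we have $m(j,\lambda_n)<K_n$ for all large $n$. Since $m$ is monotone in $j$, we can take $\lambda_n:=1/j_n$, where $j_n\to\infty$ so slowly that eventually $m(j_n,1/j_n)<K_n$. A Gaussian kernel has a Lipschitz continuous feature map, so that $m(j,\lambda)\le c_j\lambda^{-d/2}$ for $\lambda\le1$, and $K_n\lambda_n^{d/2}\to\infty$ suffices.

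Now consider a process satisfying the WLLNP at $(K_n)$ with asymptotic mean $P$. Fix $j$, and let $\cC$ consist of the $m(j,\lambda_n)$ sets above and the complement $C_j^c$. Approximation by step functions gives
$$
\sup_{h\in\mathcal G_{\lambda_n}}\bigl|\E_{\hP_n}h-\E_Ph\bigr|\le\frac2j+8P(C_j^c)+8\|\hP_n-P\|_\cC\,.
$$
Letting $n\to\infty$ and then $j\to\infty$, we see that the left hand side, which we denote by $\gamma_n$, tends to $0$ in probability. Clipping does not increase the loss, and hence every $f_0\in H$ satisfies
$$
\cR_{L,P}([f_{T_n}])\le\cR_{L,\hP_n}(f_{T_n})+\gamma_n\le\lambda_n\|f_0\|_H^2+\cR_{L,\hP_n}(f_0)+\gamma_n\,.
$$
The right hand side tends to $\cR_{L,P}(f_0)$ in probability. Since $H$ is rich, the assertion follows.
\end{proof}

For Theorem \ref{necessary} we first show that a universally consistent method must, on a fixed grid, behave like empirical risk minimization on a slight perturbation of \emph{every} long data sequence. To this end we fix such a method and call the elements of $A_s:=\{0,1\}^s\times\{-1,1\}$ \emph{letters}. To \emph{complete} a string $v\in\{0,1\}^s$ means to append infinitely many independent fair bits and to read the result as the binary expansion of a point in $[0,1]$. Completing the strings of a word $w\in A_s^n$ independently yields a random training set $T$. We write $\phi_w(v)$ for the probability that $\sign f_T(x)=-1$, where $x$ is an independent completion of $v$. For a distribution $q$ on $A_s$ and $\phi:\{0,1\}^s\to[0,1]$ we put
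$$
\rho(\phi,q):=\sum_v\Bigl(q(v,1)\phi(v)+q(v,-1)\bigl(1-\phi(v)\bigr)\Bigr)\,,\qquad\rho^*(q):=\min_\phi\rho(\phi,q)\,.
$$
Both quantities are $1$-Lipschitz in $q$ with respect to $\|\cdot\|$. Finally, $q_w$ denotes the empirical distribution of the letters of $w$, and
$$
e(w):=\rho(\phi_w,q_w)-\rho^*(q_w)\in[0,1]\,.
$$

The proof of the next lemma dominates an exchangeable law by a mixture of i.i.d.~laws. With a factor polynomial in $n$ this is the familiar de Finetti reduction, see e.g.~\cite{CKR}. Since consistency provides no rate, we need a factor that does not depend on $n$, and this is the purpose of the perturbation.

\begin{lemma}\label{overfit}
For $0\le l\le s<n$ and $w\in A_s^n$ define a random word $w^*$ as follows. Draw $W$ uniformly from the simplex of distributions on $A_s$. Replace each letter of $w$, independently with probability $2^{-s}$, by a fresh draw from $W$. Then permute the last $n-l$ letters uniformly. For every $s\ge1$ there is an $N(s)$ such that
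$$
\E\,e(w^*)\le1/s\qquad\mbox{for all }n\ge N(s),\ 0\le l\le s,\ w\in A_s^n\,.
$$
\end{lemma}

\begin{proof}
We may fix $s$ and $l$. Let $D:=|A_s|$ and $m:=n-l$. Completing a word with law $q^n$ yields an i.i.d.~sample from a distribution with Bayes risk $\rho^*(q)$, and the expected risk of the method on this sample is $\E_{w\sim q^n}\rho(\phi_w,q)$. Universal consistency and $\E\|q_w-q\|\to0$ thus give $\E_{w\sim q^n}e(w)\to0$. If all entries of $q$ are positive, then each prefix $u\in A_s^l$ has positive probability, and consequently $\E_{u'\sim q^m}e(uu')\to0$. Let $\beta_m$ be the average of $q^m$ over a uniformly distributed $q$. Dominated convergence shows
$$
\gamma_m:=\sum_{u\in A_s^l}\E_{u'\sim\beta_m}e(uu')\to0\,.
$$

By Dirichlet's integral, the vector of letter counts under $\beta_m$ is uniformly distributed on its $\binom{m+D-1}{D-1}$ possible values. Now condition on the set of replaced positions among the last $m$, and suppose that it has $j\ge2^{-s-1}m$ elements. The new letters in these positions have the law $\beta_j$. Hence the count vector of the last $m$ letters of $w^*$ is uniformly distributed on a set of $\binom{j+D-1}{D-1}$ values. Given the counts, the order of these letters is uniform, just as under $\beta_m$. Their conditional law is thus bounded by $\beta_m$ times
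$$
\binom{m+D-1}{D-1}\Big/\binom{j+D-1}{D-1}\le(m/j)^{D-1}\le2^{(s+1)D}\,.
$$
Bounding $e(w^*)$ by the sum over all possible prefixes, we obtain
$$
\E\,e(w^*)\le\Pr\bigl(\mathrm{Bin}(m,2^{-s})<2^{-s-1}m\bigr)+2^{(s+1)D}\gamma_m\,.
$$
This bound does not depend on $w$ and tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{necessary}]
We may assume that $N(s)$ is increasing and $N(s)\ge8^s$. Let $r(n)$ be the largest $r\ge1$ with $N(3r)\le n$, or $0$ if there is none. We define
$$
K_n:=2^{r(n)}\,.
$$
Given $\cZ$, we will build a random map $g$ digit by digit. Its digits will carry almost no information about the label under $P$, but at certain times $n_k$ they will do so in the sample.

\emph{Step 1: Preparations.} Since $P$ has no atoms, there is a set $F$ with $P(F)=1/2$. After replacing $F$ by its complement if necessary, the triangle inequality gives an infinite set $\mathcal N\subset\N$ and, for each $n\in\mathcal N$, a partition $(B_{n,a})$ indexed by $a\in\{0,1\}^{r(n)}$, possibly with empty cells, such that
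\begin{equation}\label{bad}
\E\sum_a\bigl|\hP_n(F\cap B_{n,a})-P(F\cap B_{n,a})\bigr|\ge\delta\,.
\end{equation}
Let $\eta:=\delta/12$ and choose $G\supset F$ with $P(G)=1/2+\eta$. We fix a small $\e>0$, and write $O(\e)$ for terms bounded by an absolute constant times $\e$. Moreover, $Z_0$ denotes a test point with law $P$ that is independent of everything else.

We start with $n_0:=s_0:=0$ and $\cC_0:=\{F,G\setminus F,Z\setminus G\}$. For $k\ge1$ we choose $n_k\in\mathcal N$ with $n_k>n_{k-1}$ so large that $r_k:=r(n_k)$ satisfies
\begin{equation}\label{choice}
r_k\ge\max\{s_{k-1},n_{k-1},1/\e\}\,,\qquad(n_{k-1}+1)^2\,2^{-r_k}\le2^{-k}\e\,,
\end{equation}
and, using the WLLNE, that
\begin{equation}\label{old}
\E\,\|\hP_{n_k}-P\|_{\cC_{k-1}}\le\e\,.
\end{equation}
We put $s_k:=s_{k-1}+2r_k$. Then $s_k\le3r_k$, and hence $n_k\ge N(s_k)\ge8^{s_k}$. Next we choose a finite partition $\cC_k$ that refines $\cC_{k-1}$ and $(B_{n_k,a})$, and for which
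\begin{equation}\label{fine}
\sum_{C\in\cC_k}P(C)^2\le\frac1{n_k}\,,\qquad\Pr\bigl(Z_0,\dots,Z_{n_k}\mbox{ lie in different cells of }\cC_k\bigr)\ge1-\e\,.
\end{equation}
This is possible because $Z$ has an increasing sequence of finite partitions separating its points, $P$ has no atoms, and $\cZ$ is tie-free. All these choices are deterministic. Let $\sigma$ be the block shuffle along $(n_k)$.

\emph{Step 2: The random map.} We define random maps $g_k:Z\to A_{s_k}$ that are constant on the cells of $\cC_k$, using randomness independent of $\cZ$, $Z_0$, and $\sigma$. The map $g_0$ assigns the empty string to every point, with label $1$ on $G$ and $-1$ elsewhere. Given $g_{k-1}$, let
$$
p_k(a\,|\,v):=P\bigl(B_{n_k,a}\,\big|\,g_{k-1}=(v,1)\bigr)\,,
$$
where we take the uniform distribution if the condition has $P$-measure zero. Independently, we draw a uniformly random map $\theta_k$ of $\{0,1\}^{r_k}$ into itself and a uniformly random distribution $W_k$ on $A_{s_k}$. For each cell $C\in\cC_k$, independently of the others, we then determine the value of $g_k$ on $C$ from the value $(v,y)$ of $g_{k-1}$ on $C$:
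\begin{itemize}
\item[(a)] If $y=1$, let $a$ be the index with $C\subset B_{n_k,a}$. If $y=-1$, draw $a$ from $p_k(\,\cdot\,|\,v)$.
\item[(b)] Draw $J$ uniformly from $\{0,1\}^{r_k}$ and form the letter $\bigl((v,J,a\oplus\theta_k(J)),y\bigr)$, where $\oplus$ is bitwise addition modulo $2$.
\item[(c)] With probability $2^{-s_k}$, replace this letter by a draw from $W_k$.
\end{itemize}
Finally, the label and each binary digit of $g(z)$ are defined as the lower limits of those of $g_k(z)$. Then $g(z)$ is jointly measurable in $z$ and the auxiliary randomness. For fixed $z$, the probability that a replacement in (c) ever affects $z$ is at most $\sum_k2^{-s_k}\le\e$.

\emph{Step 3: The digits are uninformative under $P$.} Let $Q_k:=Pg_k^{-1}$. Given $g_{k-1}$ and $\theta_k$, let $\Gamma_k(z,\cdot)$ be the law of the letter that (a) and (b) produce for the cell of $z$. Let $M_k$ be the Markov kernel from $A_{s_{k-1}}$ to $A_{s_k}$ that draws $a$ from $p_k(\,\cdot\,|\,v)$ for \emph{both} labels and then applies (b). The definition of $p_k$ gives $P\Gamma_k=Q_{k-1}M_k$. Applying (\ref{sampling}) conditionally on $g_{k-1},\theta_k,W_k$, and accounting for (c), we find
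$$
\E\,\|Q_k-Q_{k-1}M_k\|\le\tfrac12\sqrt{2^{s_k+1}/n_k}+2^{-s_k}\le2\cdot2^{-k}\e\,.
$$
Let $Q_k':=Q_0M_1\cdots M_k$. Under $Q_k'$ the string is independent of the label, and the label $1$ has probability $1/2+\eta$. Since Markov kernels are contractions, we obtain
\begin{equation}\label{uninf}
\E\,\|Q_k-Q_k'\|\le2\e\qquad\mbox{and}\qquad\E\,\|P\Gamma_k-Q_k'\|\le2\e\,.
\end{equation}

\emph{Step 4: The method is misled at time $n_k$.} We fix $k$ and write $n:=n_k$, $B_a:=B_{n,a}$, $\hat Q:=\hP_n\Gamma_k$, and $w:=(g_k(Z_{\sigma(i)}))_{i=1}^n$. On the event in (\ref{fine}), the steps (a) to (c) are carried out independently for the $n$ sample points. The computation of Step 3 therefore gives $\E\|q_w-\hat Q\|\le3\e$. On the same event, condition on $\cZ$, on $g_{k-1}$, on the results of (a) and (b), and on the restriction of $\sigma$ to $\{1,\dots,n_{k-1}\}$. Then $w$ is a perturbed word as in Lemma \ref{overfit} with $l=n_{k-1}\le s_k$. Hence $\E\,e(w)\le2\e$, and we conclude
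\begin{equation}\label{fits}
\E\,\rho(\phi_w,\hat Q)\le\E\,\rho^*(\hat Q)+O(\e)\,.
\end{equation}
On the letters with label $-1$, the measure $\hat Q$ coincides with $(\hP_ng_{k-1}^{-1})M_k$. By (\ref{old}) and (\ref{uninf}) we thus have
\begin{equation}\label{negative}
\E\sum_v\bigl|\hat Q(v,-1)-Q_k'(v,-1)\bigr|=O(\e)\,.
\end{equation}

Let us now bound $\rho^*(\hat Q)$. Let $S$ be the set on which $g_{k-1}$ has label $1$, and let $V_a$ be the set of all strings of the form $(v,J,a\oplus\theta_k(J))$. The sets $V_a$ partition $\{0,1\}^{s_k}$, and
$$
\hat Q(V_a,1)=\hP_n(S\cap B_a)\,,\qquad P\Gamma_k(V_a,1)=P(S\cap B_a)\,.
$$
Classifiers that are constant on each $V_a$ show $\rho^*(\hat Q)\le\sum_a\min\{\hat Q(V_a,1),\hat Q(V_a,-1)\}$. To the second entries of these minima we apply (\ref{negative}), then $Q_k'(V_a,-1)\le Q_k'(V_a,1)$, and then (\ref{uninf}). This gives
\begin{eqnarray*}
\E\,\rho^*(\hat Q)&\le&\E\sum_a\min\bigl\{\hP_n(S\cap B_a),P(S\cap B_a)\bigr\}+O(\e)\\
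&\le&\E\sum_a\min\bigl\{\hP_n(F\cap B_a),P(F\cap B_a)\bigr\}+\E\,\hP_n(S\setminus F)+\E\,P(S\setminus F)+O(\e)\,.
\end{eqnarray*}
By the identity $2\min\{t,t'\}=t+t'-|t-t'|$, (\ref{bad}), and (\ref{old}), the first term is at most $(1-\delta+\e)/2$. The set $S\setminus F$ is a union of cells of $\cC_{k-1}$ with $\E P(S\setminus F)\le\eta+\e$. Using (\ref{old}) once more, we arrive at
\begin{equation}\label{upper}
\E\,\rho^*(\hat Q)\le\tfrac12-\tfrac\delta2+2\eta+O(\e)\,.
\end{equation}

On the other hand, let $\bar\phi$ be the mean of $\phi_w$ under $Q_k'$. Counting only the errors on the label $-1$ and using (\ref{negative}), we get
$$
\E\,\rho(\phi_w,\hat Q)\ge(\tfrac12-\eta)(1-\E\bar\phi)-O(\e)\ge\tfrac12-\eta-\tfrac12\E\bar\phi-O(\e)\,.
$$
Together with (\ref{fits}) and (\ref{upper}) this shows $\E\bar\phi\ge\delta-6\eta-O(\e)=\delta/2-O(\e)$. Since $\rho(\phi_w,Q_k')=\frac12-\eta+2\eta\bar\phi$, we finally obtain from (\ref{uninf}) that
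\begin{equation}\label{misled}
\E\,\rho(\phi_w,Q_k)\ge\tfrac12-\eta+\delta^2/12-O(\e)\,.
\end{equation}

\emph{Step 5: The later digits are invisible at time $n_k$.} Condition on $\cZ$, $Z_0$, $\sigma$, and $g_k$, and assume that $Z_0,\dots,Z_n$ lie in different cells of $\cC_k$. For $j>k$ they then lie in different cells of $\cC_j$, so that stage $j$ gives them independent uniform strings $J$. If these strings are distinct, then the values $\theta_j(J)$ are independent and uniform, whatever happened in (a) and at earlier stages. The probability that two of the strings coincide, or that (c) replaces one of the $n+1$ letters, is at most $(n+1)^22^{-r_j}\le2^{-j}\e$ by (\ref{choice}). Coupling the stages one after another, we see that the conditional law of $g(Z_0),\dots,g(Z_n)$ is within total variation distance $\e$ of the law of independent completions of $g_k(Z_0),\dots,g_k(Z_n)$.

For independent completions, the probability that the test point is misclassified equals the left hand side of (\ref{misled}). For the training sets taken from $g\circ\cZ^\sigma$ we therefore have
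$$
\E\,\cR_{Pg^{-1}}(f_{T_{n_k}})\ge\tfrac12-\eta+\delta^2/12-O(\e)\,,\qquad k\ge1,
$$
where the expectation includes the choice of $g$. The constant classifier $1$ shows $\E\,\cR^*_{Pg^{-1}}\le\frac12-\eta+\e$. If $\e$ is small enough, the expected excess risk is thus at least $\delta^2/13$ at all times $n_k$. Since it is bounded, Fubini's theorem and Fatou's lemma for upper limits provide a realization of $g$ with the asserted property. Finally, $\sigma$ maps $\{1,\dots,n_k\}$ onto itself, so that the shuffle does not affect a symmetric method at the times $n_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
Classification risks are bounded, and hence consistency implies convergence of the expected risks. Theorem \ref{necessary} thus gives i)~$\Rightarrow$~iii) and ii)~$\Rightarrow$~iii). Lemma \ref{closure} and Proposition \ref{sufficient}, applied with $(K'_n)$, give iii)~$\Rightarrow$~iv), since the SVM is symmetric. Obviously, iv) implies i) and ii).
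\end{proof}

\begin{proof}[Proof of Corollary \ref{noisy}]
The process $((Z_i,U_i))$ is tie-free, and its images include $\cZ$ and, in law, all i.i.d.~processes. Hence the first assertion follows from Theorem \ref{char} and Lemma \ref{closure}. By (\ref{two}), iii) implies (\ref{uniform}). Conversely, if $\cZ^1,\cZ^2,\dots$ satisfy (\ref{uniform}), then $u_n:=1/n+\sum_j2^{-j}\sup_{m\ge n}\Delta_m(\cZ^j,2)$ decreases to $0$, and (\ref{two}) shows that $K_n:=\lceil u_n^{-1/2}\rceil$ is a common resolution.
\end{proof}

\subsection{Proofs from Subsection \ref{examples}}\label{keys}

We begin with a construction that will also be used for Theorem \ref{critical}. Let $\delta$ and $Q$ be as in that theorem, and let $((X_i,Y_i))$ be i.i.d.~with law $Q$. We cut the binary expansion of $X_i$ into consecutive strings $J_{1,i},V_{1,i},J_{2,i},V_{2,i},\dots$, where $J_{k,i}$ and $V_{k,i}$ have length $2k$. A \emph{key of level $k$} is a map of $\{0,1\}^{2k}$ into itself, and $\cK_k$ denotes the finite set of these keys.

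Let $S\subset\N$, and let $\Theta=(\theta_{k,i})_{k\in S,i\ge1}$ be random keys $\theta_{k,i}\in\cK_k$ that are independent of $((X_i,Y_i))$. We obtain the process $\cX[\Theta]$ by overwriting $V_{k,i}$ with $\theta_{k,i}(J_{k,i})$ whenever $k\in S$ and $Y_i=1$. If the keys used at time $i$ are independent and uniform, then the $i$-th observation still has the law $Q$. For a method trained on $\cX[\Theta]$ we write $\ell_n[\Theta]:=\Leb\{x:\sign f_{T_n}(x)=1\}$. Clearly,
\begin{equation}\label{ell}
(1-\delta)(1-\ell_n[\Theta])\le\cR_Q(f_{T_n})\le1-\delta\,.
\end{equation}

\begin{lemma}\label{frozen}
Let $S\subset\{1,\dots,k-1\}$. For $\theta\in\cK_k$ let $(\Theta,\theta)$ be the extension of $\Theta$ that uses the key $\theta$ on level $k$ at all times. Assume that for every $\theta$ the process $\cX[\Theta,\theta]$ is stationary and satisfies the WLLNE, and that the method is consistent for it. Then for all sufficiently large $n$ we have
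$$
\E\max_{\theta\in\cK_k}\ell_n[\Theta,\theta]\le2\cdot4^{-k}\,.
$$
\end{lemma}

\begin{proof}
Under the marginal of $\cX[\Theta,\theta]$, the label $-1$ has probability $\delta$, and given this label the input is uniform. The risk of $f_{T_n}$ is therefore at least $\delta\ell_n[\Theta,\theta]$. The rule that predicts $1$ exactly when $V_k=\theta(J_k)$ has risk $\delta4^{-k}$. By consistency, the positive part of $\ell_n[\Theta,\theta]-4^{-k}$ thus tends to $0$ in probability for each of the finitely many $\theta$.
\end{proof}

In the positive part of the next proof we remove a small set in order to obtain a spectral gap. This idea is known from the theory of strongly ergodic group actions, see \cite{BIS,LVZ}. We combine it with the usual proof of Cheeger's inequality \cite{LS} and the resolvent method of \cite{KV}.

\begin{proof}[Proof of Theorem \ref{markov}]
iii)~$\Rightarrow$~i). This implication and the last assertion follow from Lemma \ref{closure} and Proposition \ref{sufficient}, starting from $K_n:=\lceil\sqrt n\rceil$.

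i)~$\Rightarrow$~ii). Assume that $(B_j)$ are almost invariant sets and that $\cL$ is consistent for all noisy images. We put $\delta:=\e:=1/8$. Along a subsequence, $\eins_{B_j}$ converges weakly in $L_2(P)$ to some $h$ with $0\le h\le1$. Since $\eins_{B_j}(Z_1)-\eins_{B_j}(Z_2)\to0$ in $L_2(\mu)$, we have $h(Z_1)=h(Z_2)$ almost surely. By stationarity and the WLLNE, $h$ equals a constant $p$, and $p=\lim P(B_j)\in(0,1)$. Thus $B_j$ is asymptotically independent of every fixed event. We select a further subsequence term by term, allowing an error $2^{-j}\e$ for the $j$-th term. Then the law of $(\eins_{B_j})_{j\ge1}$ under $P$ is within total variation distance $\e$ of the law of independent Bernoulli$(p)$ bits.

We now choose levels $k_j$, times $n_j$, and maps $\kappa_j:Z\to\cK_{k_j}$, starting with $k_0:=n_0:=0$. For a sequence $\zeta=(\zeta_j)$ with $\zeta_j\in\cK_{k_j}$ we will use the keys
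$$
\theta_{k_j,i}:=\kappa_j(Z_i)\oplus\zeta_j\,.
$$
For fixed $\zeta$, all processes built from these keys and from constant keys are stationary noisy images of $\cZ$. At step $j$ we first pick $k_j>k_{j-1}$ with $n_{j-1}^24^{-k_j}\le2^{-j}$. Next we pick $n_j>n_{j-1}$ such that the conclusion of Lemma \ref{frozen} holds for $k=k_j$, $S=\{k_1,\dots,k_{j-1}\}$, and all of the finitely many values of $\zeta_1,\dots,\zeta_{j-1}$. Finally, we take a function of finitely many bits that maps independent Bernoulli$(p)$ bits to a key whose law is within $2^{-j}\e$ of the uniform law on $\cK_{k_j}$. We define $\kappa_j$ by applying it to indicators from our subsequence that have not been used before. By taking their indices large we ensure $\mu(\kappa_j(Z_1)\ne\kappa_j(Z_2))\le2^{-j}/n_j$.

Let $\Theta$ contain the keys of all levels $k_j$. For every fixed $\zeta$, the marginal of $\cX[\Theta]$ is within $2\e$ of $Q$, and its Bayes risk is at most $\delta$. Now let the $\zeta_j$ be independent and uniform, and independent of everything else. With probability at least $1-2^{-j}$, for every $l>j$ the strings $J_{k_l,1},\dots,J_{k_l,n_j}$ are distinct. On this event the keys $\zeta_l$ make the overwritten strings independent and uniform, so that the levels above $k_j$ do not change the law of $T_{n_j}$. Moreover, with probability at least $1-2^{-j}$ the key on level $k_j$ is constant up to time $n_j$. Consequently,
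$$
\E\,\ell_{n_j}[\Theta]\le2\cdot4^{-k_j}+2\cdot2^{-j}\to0\,.
$$
By Fatou's lemma there is a fixed $\zeta$ for which $\liminf_j\E\,\ell_{n_j}[\Theta]=0$. By (\ref{ell}), the upper limit of the expected risks for this noisy image is at least $1-\delta-2\e>\delta$, which contradicts consistency.

ii)~$\Rightarrow$~iii). Fix $\e\in(0,1/4)$. There is a $c>0$ such that $\partial B>c$ whenever $\e\le P(B)\le3/4$. The family of sets $F$ with $P(F)\le\e$ and $\partial F\le cP(F)$ contains the empty set and is closed under increasing countable unions. Hence it has a member $F$ that is maximal up to null sets. Let $G:=Z\setminus F$, and let $B\subset G$ satisfy $0<P(B)\le1/2$. Then $\partial(F\cup B)>cP(F\cup B)$, by maximality if $P(F\cup B)\le\e$, and by the choice of $c$ otherwise. Writing
$$
\partial_GB:=\mu\bigl(Z_1\in G,\ Z_2\in G,\ \eins_B(Z_1)\ne\eins_B(Z_2)\bigr)\,,
$$
we have $\partial(F\cup B)\le\partial F+\partial_GB$, and therefore $\partial_GB\ge cP(B)$.

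For bounded measurable $u$ let $D(u):=\|u(Z_1)-u(Z_2)\|_{L_2(\mu)}$, and let $m$ be a median of $u$ under $P(\,\cdot\,|G)$. If $h$ is the positive or the negative part of $(u-m)\eins_G$, then
$$
c\|h\|_2^2\le\int_0^\infty\partial_G\{h^2>t\}\,dt=\E\,\eins_G(Z_1)\eins_G(Z_2)\bigl|h^2(Z_1)-h^2(Z_2)\bigr|\le2D(u)\|h\|_2\,,
$$
where $\|\cdot\|_2$ is the norm of $L_2(P)$. Now let $f$ be bounded with $\E_Pf=0$ and $f=0$ outside $G$. With $b:=4\|f\|_2/c$ we obtain
$$
\langle f,u\rangle=\langle f,(u-m)\eins_G\rangle\le bD(u)\,.
$$
Let $\Pi$ be the transition operator of the chain. The bounded function $u:=\sum_{j\ge0}(1+1/n)^{-j-1}\Pi^jf$ solves $u/n+u-\Pi u=f$. Taking the inner product with $u$ gives $\|u\|_2^2/n+D(u)^2/2\le bD(u)$, and hence $D(u)\le2b$ and $\|u\|_2\le b\sqrt n$. Moreover,
$$
\sum_{i=1}^nf(Z_i)=\frac1n\sum_{i=1}^nu(Z_i)+u(Z_1)-u(Z_{n+1})+\sum_{i=1}^n\bigl(u(Z_{i+1})-\Pi u(Z_i)\bigr)\,.
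$$
The terms of the last sum are martingale differences. Their norms are at most $D(u)$, since $\Pi u(Z_i)$ is the best predictor of $u(Z_{i+1})$ based on $Z_i$. It follows that
$$
\E\,\bigl|\E_{\hP_n}f\bigr|\le\frac{5b}{\sqrt n}=\frac{20\|f\|_2}{c\sqrt n}\,.
$$
Given a partition $B_1,\dots,B_K$, we apply this to $f_a:=\eins_{B_a\cap G}-P(B_a|G)\eins_G$, which satisfies $\|f_a\|_2^2\le P(B_a)$. We have
$$
(\hP_n-P)(B_a)=\E_{\hP_n}f_a-P(B_a|G)\,(\hP_n-P)(F)+(\hP_n-P)(B_a\cap F)\,,
$$
and summing over $a$ yields $\Delta_n(\cZ,K)\le10c^{-1}\sqrt{K/n}+2\e$. Since $\e$ was arbitrary, iii) follows.
\end{proof}

\subsection{Proofs from Subsection \ref{mixing-results}}

\begin{proof}[Proof of Theorem \ref{critical}]
We use the construction of Subsection \ref{keys}. For $k\ge1$ and $u\in\mathbb Z$ let $\zeta_{k,u}$ be uniform on $\cK_k$ and $\xi_{k,u}$ be uniform on $[0,1]$, all independent. Given integers $m_k\ge1$, let $\tau_k(i)$ be the index $u\in\{i-m_k+1,\dots,i\}$ at which $\xi_{k,u}$ is largest. For $S\subset\N$ let $\Theta^S$ consist of the keys
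$$
\theta_{k,i}:=\zeta_{k,\tau_k(i)}\,,\qquad k\in S,\ i\ge1.
$$
Then $\cX[\Theta^S]$ is a stationary factor of an i.i.d.~sequence and has the marginal $Q$. If $S$ is finite, then it is finitely dependent, and this remains true after adding a constant key.

Let us first estimate the mixing coefficients. We denote the observations by $Z_i$ and fix $i\ne j$. Let $E$ be the set of pairs of observations whose strings $J_k$ agree for some $k\in S$ with $m_k>|i-j|$. Outside $E$, the two observations read different entries of the random maps $\zeta_{k,u}$. Hence their joint law coincides with $Q\otimes Q$ outside $E$. All sections of $E$ have $Q$-measure at most $t:=\sum_{k\in S:\,m_k>|i-j|}4^{-k}$, and therefore
$$
\mu(Z_i\in A,Z_j\in B)\ge Q\otimes Q\bigl((A\times B)\setminus E\bigr)\ge Q(A)\bigl(Q(B)-t\bigr)\,.
$$
Applying this also to the complement of $B$, and exchanging $i$ and $j$, we find
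\begin{equation}\label{phi}
\varphi^*(i,j)\le\sum_{k\in S:\,m_k>|i-j|}4^{-k}\,.
\end{equation}

We now choose the $m_k$ inductively. Given $m_1,\dots,m_{k-1}$, Lemma \ref{frozen} provides an $n_k>n_{k-1}$, where $n_0:=0$, such that
\begin{equation}\label{learned}
\E\max_{\theta\in\cK_k}\ell_{n_k}[\Theta^{S'},\theta]\le2\cdot4^{-k}\qquad\mbox{for all }S'\subset\{1,\dots,k-1\}\,.
\end{equation}
We put $m_k:=kn_k$. Furthermore, we define $b_n:=1$ for $n<m_1$ and $b_n:=2^{-k}$ for $m_k\le n<m_{k+1}$.

Let $(a_n)$ be a rate with $a_n\ge b_n$ infinitely often. By monotonicity, $a_{m_k}\ge2^{-k}$ for infinitely many $k$. We choose an infinite set $S$ of such $k$ that is so sparse that
$$
n_k^2\sum_{l\in S:\,l>k}4^{-l}\le1/k\,,\qquad k\in S.
$$
For $k\in S$ we have $4^{-k}\le2^{-k}a_{m_k}$, and so (\ref{phi}) gives $\varphi^*(i,i+n)\le a_n$. The two monotonicity properties of a rate imply $a_m\min\{1,m/n\}\le a_n$ for all $m,n$. Hence (\ref{phi}) also gives
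$$
\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^{i-1}\varphi^*(i,j)\le\sum_{k\in S}2^{-k}a_{m_k}\min\{1,m_k/n\}\le a_n\,.
$$

Finally, fix $k\in S$. With probability at least $1-1/k$, the strings $J_{l,1},\dots,J_{l,n_k}$ are distinct for every $l\in S$ with $l>k$. On this event the strings written on these levels are independent and uniform, so that these levels do not change the law of $T_{n_k}$. Moreover, $\tau_k$ is constant on $\{1,\dots,n_k\}$ whenever the largest $\xi_{k,u}$ in the union of the $n_k$ windows lies in their intersection. This has probability
$$
\frac{m_k-n_k+1}{m_k+n_k-1}\ge1-\frac2k\,.
$$
Applying (\ref{learned}) with $S':=S\cap\{1,\dots,k-1\}$, we obtain $\E\,\ell_{n_k}[\Theta^S]\le2\cdot4^{-k}+3/k$. The assertion now follows from (\ref{ell}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Note first that every rate satisfies $1/n=O(a_n)$.

i)~$\Rightarrow$~ii). Stationary, finitely dependent processes are ergodic and $\varphi^*$-bi-mixing with every rate. Hence Theorem \ref{critical} applies to the method in i). It provides a null-sequence $(b_n)$ such that every rate in $\mathfrak A$ satisfies $a_n<b_n$ for all large $n$.

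ii)~$\Rightarrow$~iii). We may assume that $(b_n)$ is non-increasing. Every process in iii) satisfies
$$
\sup_B\Var\hP_n(B)\le\frac1n+\frac2{n^2}\sum_{i=1}^n\sum_{j=1}^{i-1}\alpha(i,j)=O(b_n)\,.
$$
By stationarity and (\ref{two}) it satisfies the WLLNE, and the WLLNP at the resolution $K_n:=\lceil b_n^{-1/4}\rceil$. It remains to apply Proposition \ref{sufficient}.

iii)~$\Rightarrow$~i). This follows from $\alpha\le\varphi^*$.
\end{proof}

\end{document}
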